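# Reachability for Flat Communicating Timed Automata Is Decidable Exactly on Acyclic Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communicating timed automata (CTA) are discrete timed automata that exchange ageing messages through perfect FIFO channels. We ask whether their loops can be accelerated, as loops over untimed channels can. To this end we study flat CTA, in which every location lies on at most one simple cycle.

We show that reachability is undecidable for a single flat automaton with three loops, one clock, one self-loop channel and one message letter. Undecidability extends to flat CTA over every topology that contains an undirected cycle. Over all remaining topologies, reachability for flat CTA is decidable, even with global clocks and with age tests on every channel. With global clocks, and with the acyclic topology part of the input, it is Ackermann-complete. Without global clocks it is NP-complete for any fixed number of automata.

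## 1 Introduction

Finite-state processes with perfect FIFO channels are Turing powerful [4], so their verification depends on restrictions. One classical restriction concerns the topology: reachability is decidable when the channels form a forest, with directions ignored [14, 17]. Another concerns the control. A machine is *flat* if it has no nested loops, and reachability for a flat FIFO machine is NP-complete, however many channels it has [10, 11]. Flatness underlies *loop acceleration*, which explores a system by computing the effect of iterating one loop at a time [2].

Abdulla, Atig and Krishna [1] introduced *communicating timed automata* (CTA), in which a receiver can test the age of a message. They showed that the first restriction does not survive the addition of time. Reachability is undecidable for a pipeline of three automata, and for a pipeline of two that share a clock. They mention loop acceleration among the untimed techniques, but do not examine it.

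In this paper, we ask whether the second restriction survives. One might expect so, since loops of timed automata can also be accelerated [7]. The answer is no: three loops executed one after the other, over a single channel carrying a single letter, suffice for undecidability.

However, the two restrictions succeed together. Over acyclic topologies, flatness removes both undecidability results of [1]. This gives a complete classification: for a given topology, reachability for flat CTA is decidable if and only if the topology is acyclic, whether or not global clocks are allowed.

The difficulty in the negative result is that a loop contains no branch, so it cannot follow the instructions of a machine. We use arithmetic instead. The channel holds two numbers, determined by the positions at which the age of the messages changes. The first loop guesses a computation as the base-$B$ digits of one of them. The second repeatedly halves both. Since $\log_2 B$ is irrational, this can approximate multiplication by any positive real, up to a power of $B$. The third loop inspects the resulting digits. It verifies that the multiplier has superimposed shifted copies of the computation, and uses these copies to check the computation locally.

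| Topology | Global clocks | Arbitrary control | Flat control | Where |
|---|---|---|---|---|
| One self-loop | No | Undecidable | Undecidable (3 loops, 1 clock, 1 letter) | Theorem 1 |
| Any cyclic topology | No | Undecidable | Undecidable | Theorem 7 |
| Acyclic, $n$ automata for fixed $n$ | No | Undecidable for $n\ge3$ [1] | NP-complete | Theorem 9 |
| Acyclic, part of the input | Yes | Undecidable [1] | Ackermann-complete | Theorem 10 |

*Table 1. Summary of results, in discrete time.*

**Related Work.** Timed processes with untimed channels are studied in [6, 13]. After [1], Clemente [5] studied timed channels in dense time, and placed the decidability border at forests with at most one age-tested channel per component. These works allow arbitrary control. Our undecidability result applies to a much smaller class of automata, and our decidability results allow every channel to be tested. The results on flat FIFO machines in [2, 10, 11] involve no time.

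We use several known ideas. Scheduling the messages of a forest as rendezvous goes back to [17], and giving each process its own current time appears in [1, 6, 13]. Checking a computation against a shifted copy of itself is the standard argument for multi-head automata [18]. Two independent bases are known to make first-order extensions of Presburger arithmetic undecidable [12, 19], and [12] also uses Kronecker's theorem. Those proofs use alternating quantifiers, which a reachability question does not provide.

## 2 Preliminaries

An *interval* has the form $[l,u]$ or $[l,\infty)$ with $l,u\in\mathbb N$. Constants are written in binary. We use three known facts.

**Fact A** [3]. Consider flat machines over integer variables, whose transitions are quantifier-free Presburger relations between old and new values. Suppose every transition on a cycle is a conjunction of constraints $\pm z\pm z'\le k$ and $\pm z\le k$. Then control-state reachability is in NP.

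**Fact B** [8, 15, 16]. A VASS is a finite automaton with counters over $\mathbb N$, which it can increment and decrement but cannot test for zero. Deciding whether $(q,\mathbf 0)$ is reachable from $(p,\mathbf 0)$ is Ackermann-complete.

**Fact C** (Kronecker). If $\lambda$ is irrational, every nonempty open arc of $\mathbb R/\mathbb Z$ contains $k\lambda$ for infinitely many $k\in\mathbb N$.

## 3 Flat Communicating Timed Automata

We follow the model of [1]. A CTA consists of automata $A_1,\dots,A_n$, a finite message alphabet and a *topology*. The topology is a directed graph on the automata, whose edges are the channels.

Each automaton has an initial location and some final locations. A transition carries a guard, an operation and a set of clocks to reset. A guard is a conjunction of constraints $x\in I$, where $I$ is an interval. The operations are:

1. $\mathsf{nop}$, which leaves the channels unchanged;
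2. $c!a$, which appends $a$, with age 0, to an outgoing channel $c$;
3. $c?(a\in I)$, which removes the head of an incoming channel $c$, provided that it is $a$ and its age lies in $I$.

A clock is *global* if more than one automaton tests or resets it.

**Configurations and Runs.** A configuration records the locations, the clock values and the channel contents with their ages. Initially all clocks are 0 and all channels are empty. A step either executes one enabled transition of one automaton, taking no time, or adds 1 to all clocks and ages.

**The Reachability Problem.** A run is *accepting* if it ends with every automaton in a final location and every channel empty. The problem asks whether an accepting run exists.

Requiring empty channels does not affect decidability. Emptiness can be enforced with end markers. Conversely, a writer can guess that its remaining messages on a channel will not be read, and move to a copy of itself that omits them. Both transformations preserve the topology and the flatness defined next.

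**Flatness and Acyclicity.** An automaton is *flat* if every location lies on at most one simple cycle of transitions. These cycles are its *loops*. A loop that has been left cannot be entered again. A CTA is flat if each of its automata is flat.

A topology is *acyclic* if its underlying undirected multigraph is a forest, and *cyclic* otherwise. A self-loop counts as a cycle, and so does a pair of opposite channels.

## 4 Cyclic Flat CTA

### 4.1 Undecidable Reachability with One Channel

**Theorem 1.** *Reachability is undecidable for CTA consisting of one flat automaton with three loops, one clock and one self-loop channel. This holds even if the message alphabet is a singleton and every read requires age exactly 3.*

We reduce from the halting problem, through an intermediate model.

#### 4.1.1 Cell Programs

A *cell program* works on a queue of cells that together hold three tokens. It has three kinds of instructions.

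- $\mathsf{split}(I_0,\dots,I_{s-1})$ removes the head cell, appends $s$ cells and distributes the removed tokens among them. The number placed in the $d$-th new cell must lie in $I_d$.
- $\mathsf{merge}(I_0,\dots,I_{s-1})$ removes the first $s$ cells, provided that the number of tokens in the $d$-th lies in $I_d$. It appends one cell holding all their tokens.
- $\mathsf{test}$ succeeds if the head cell holds at least two tokens.

A program is a sequence of instructions and non-nested starred blocks, in which no split comes after a test. It *accepts* if it can transform a given queue $w_{\rm in}$ into a given queue $w_{\rm out}$.

**Lemma 2.** *From a cell program one can construct a flat automaton that has an accepting run iff the program accepts. It has one loop per starred block, one clock, one self-loop channel and one letter, and all its reads require age 3.*

*Proof.* Cells represent gaps between consecutive messages, and tokens represent units of time. The clock $x$ is reset at every read and every write.

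Between instructions we maintain the following invariant. The last read and the last write happened at the same time $\tau$, so the last message read was written at time $t_0=\tau-3$. The messages in the channel were written at times $t_1\le\dots\le t_L=\tau$, and the $j$-th cell holds $v_j=t_j-t_{j-1}$ tokens. Consequently the $j$-th message can be read only at time $\tau+v_1+\dots+v_j$.

A split is implemented by $s$ writes with guards $x\in I_0,\dots,x\in I_{s-1}$, followed by a read with guard $x=0$. The read succeeds iff the delays before the writes add up to $v_1$.

A merge is implemented by $s$ reads with guards $x\in I_0,\dots,x\in I_{s-1}$, followed by a write with guard $x=0$. The delays before the reads are $v_1,\dots,v_s$, and the new gap is their sum. Both implementations restore the invariant.

A test is a $\mathsf{nop}$ with guard $x=2$ and no reset. The next channel operation is a read, which must happen at time $\tau+v_1$. So the run can continue iff $v_1\ge2$.

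To start, the automaton writes one message, then writes further messages with the gaps prescribed by $w_{\rm in}$, and then immediately reads the first message. To finish, it reads messages with the gaps prescribed by $w_{\rm out}$. This succeeds and empties the channel iff the queue was $w_{\rm out}$. ∎

#### 4.1.2 Turing Machines

Let $\mathcal M$ be a deterministic Turing machine, started on a blank, right-infinite tape in a non-halting state $q_0$. We assume that it never leaves the tape on the left.

Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\sharp$. A pair is *halting* if its state is halting. Let $\square$ be the blank, let $*$ be a new symbol, and put $\Gamma_*=\Gamma\cup\{*\}$.

Let $F:\Gamma_*^3\to\Gamma$ give the next content of the middle of three adjacent positions. Here $*$ is treated as a blank, $\sharp$ never changes, and a head that moves onto $\sharp$ disappears. For $m\ge3$, the *$m$-history* is the sequence defined by $\alpha_i=*$ for $i\le0$ and

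$$\alpha_1\alpha_2\alpha_3=\sharp\,(q_0,\square)\,\square,\qquad \alpha_i=F(\alpha_{i-m-2},\alpha_{i-m-1},\alpha_{i-m})\quad(i\ge4).\tag{1}$$

It lists the successive configurations of $\mathcal M$ on $m$ tape positions, each preceded by $\sharp$. Hence $\mathcal M$ halts iff some $m$-history contains a halting symbol. Any such symbol has index greater than $m+1$.

#### 4.1.3 The Encoding

Choose an odd $b\ge|\Gamma|+2$. Identify $\Gamma$ with a subset of $\{1,\dots,b-2\}$, and $*$ with $b-1$. Let $B=b^3$, and write base-$B$ digits as

$$\langle\alpha,\beta,\gamma\rangle=\alpha b^2+\beta b+\gamma .$$

Put $\kappa=\langle1,1,1\rangle=(B-1)/(b-1)$.

For $0<p<L$, let $Q(L,p)$ be the queue with cells at positions $0,\dots,L-1$, two tokens at the head position 0, and one token at position $p$. We call these tokens the *pair* and the *single token*. The program is

$$\mathsf{Grow}^*;\ \mathsf{test};\ \mathsf{Halve}^*;\ \mathsf{test};\ \mathsf{Check}^*,$$

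with $w_{\rm in}=Q(B-1,\kappa\cdot\sharp)$. We describe the three blocks in turn. Lemmas 3–5 are proved in Appendix A.

**Guessing a Computation.** Let $\mathsf{Grow}=\mathsf{split}(I_0,\dots,I_{B-1})$. Here $I_0=[0,2]$, $I_{\kappa\alpha}=[0,1]$ for $\alpha\in\Gamma$, and all other intervals are $[0,0]$.

**Lemma 3.** *The results of $\mathsf{Grow}^*;\mathsf{test}$ on $w_{\rm in}$ are exactly the queues $Q(L,p)$ with*

$$L=(B-1)B^{k-1},\qquad p=\kappa\,\xi B^k,\qquad \xi=\sum_{i=1}^k\alpha_iB^{-i},\tag{2}$$

*where $k\ge1$, $\alpha_1=\sharp$ and $\alpha_2,\dots,\alpha_k\in\Gamma\cup\{0\}$.*

**Rescaling.** Let $\mathsf{Halve}=\mathsf{merge}([0,3],[0,3])$.

**Lemma 4.** *$\mathsf{Halve}^*;\mathsf{test}$ can transform $Q(L,p)$ into $Q(L',p')$ iff, for some $\theta\in\{1,\frac12,\frac14,\dots\}$,*

$$L'-\tfrac12<\theta L\le L'\qquad\text{and}\qquad p'=2L'-1-\lfloor\theta(2L-1-p)\rfloor.\tag{3}$$

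*In that case $|p'-\theta p|<1$.*

**Checking Digits.** The *ruler digits* are $h_1=\langle0,*,*\rangle$, $h_2=\langle0,0,*\rangle$ and $0$. The *data digits* are the digits $\langle\alpha,\beta,\gamma\rangle$ with $\alpha\in\Gamma$ and $\beta,\gamma\in\Gamma_*$. Ruler digits are less than $b^2$, and data digits lie in $[b^2,B-b^2-1]$.

A triple of digits $d_1d_2d_3$ is *legal* in two cases:

1. all three are ruler digits, and $d_1\ge d_2\ge d_3$;
2. all three are data digits $d_j=\langle a_j,\beta_j,\gamma_j\rangle$, we have $a_3=F(\beta_1,\beta_2,\beta_3)$, and $a_3$ is halting whenever $\gamma_2=*$ and $\gamma_3\ne*$.

For $0\le y<B^3$, let $J_y=[0,3]$ if the three base-$B$ digits of $y$, most significant first, form a legal triple. Otherwise let $J_y=[0,0]$. The block $\mathsf{Check}$ is the sequence of instructions

$$\mathsf{merge}(J_{Be},\dots,J_{Be+B-1}),\qquad e=0,1,\dots,B^2-1.$$

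For a string of digits, define the negative integer

$$\mathrm{val}(d_1\cdots d_r)=-B^r+\sum_{i=1}^r d_iB^{r-i}.$$

Put $u^0=h_1h_1h_1$ and $v^0=\langle\sharp,*,*\rangle\langle(q_0,\square),*,*\rangle\langle\square,*,*\rangle$. The queue $w_{\rm out}$ has $B^3-B^2$ cells, numbered $-B^3,\dots,-B^2-1$ from the head. Cell $\mathrm{val}(u^0)$ holds two tokens, and cell $\mathrm{val}(v^0)$ holds one.

Consider digit strings in which every three consecutive digits ending at position 4 or later form a legal triple. Such a string is a *ruler* if it begins with $u^0$, and a *data string* if it begins with $v^0$. All digits of a data string are data digits. The rulers ending in $000$ are exactly the strings

$$u=h_1^{m}\,h_2^{m'-m}\,0^{r-m'},\qquad 3\le m\le m'\le r-3.\tag{4}$$

**Lemma 5.** *$\mathsf{Check}^*$ can transform $Q(L',p')$ into $w_{\rm out}$ iff there are a ruler $u$ of the form (4) and a data string $v$ of the same length such that, with $U=\mathrm{val}(u)$,*

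$$L'=(B-1)|U|/B\qquad\text{and}\qquad U+p'=\mathrm{val}(v).\tag{5}$$

#### 4.1.4 Correctness

The next lemma explains the construction. Rescaling the queue to the length prescribed by a ruler superimposes three shifted copies of the guessed word.

**Lemma 6.** *Let $L,p$ be as in (2), and extend $\alpha$ by $\alpha_i=*$ for $i\le0$ and $\alpha_i=0$ for $i>k$. Let $u$ be as in (4), and put $U=\mathrm{val}(u)$, $L'=(B-1)|U|/B$ and $P=pL'/L$. Then*

$$U+P=-B^r+\sum_{i\ge1}w_iB^{r-i},\qquad\text{where } w_i=\langle\alpha_i,\alpha_{i-m},\alpha_{i-m'}\rangle .$$

*In particular, $U+\lfloor P\rfloor=\mathrm{val}(w_1\cdots w_r)$.*

*Proof.* By (4),

$$U=-B^r+b(b-1)\sum_{i=1}^{m}B^{r-i}+(b-1)\sum_{i=1}^{m'}B^{r-i}.\tag{6}$$

Summing the geometric series gives $\kappa|U|=B^r(b^2+bB^{-m}+B^{-m'})$. By (2) we have $P=\kappa\xi|U|$. Therefore

$$P=b^2\sum_{i\ge1}\alpha_iB^{r-i}+b\sum_{i>m}\alpha_{i-m}B^{r-i}+\sum_{i>m'}\alpha_{i-m'}B^{r-i}.$$

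Since $*=b-1$, adding (6) supplies exactly the terms with $i\le m$ in the second sum and with $i\le m'$ in the third. The last assertion holds because the $w_i$ are digits and only finitely many of them are nonzero. ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to show that the program accepts iff $\mathcal M$ halts.

Suppose that the program accepts. Merges never separate tokens, and $w_{\rm out}$ has two occupied cells. So the queues at the two tests have the forms $Q(L,p)$ and $Q(L',p')$, and Lemmas 3–6 apply.

Since $p<L$, (3) gives $P-\frac12<\theta p\le P$. Together with $|p'-\theta p|<1$, this gives $p'-\lfloor P\rfloor\in\{-1,0,1\}$. Thus $\mathrm{val}(v)$ and $\mathrm{val}(w_1\cdots w_r)$ differ by at most 1. The last digit of $v$ is a data digit, so it is neither $0$ nor $B-1$. No carry occurs, and $v_i=w_i$ for all $i<r$.

As $v$ is a data string, (1) holds at all indices below $r$. Moreover $4\le m'+1<r$, and the third components of $w_{m'}$ and $w_{m'+1}$ are $*$ and $\sharp$. Legality forces $\alpha_{m'+1}$ to be halting. Hence $\mathcal M$ halts.

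Conversely, suppose that $\mathcal M$ halts. Choose an $m$-history $\alpha$ and an index $m'>m$ such that $\alpha_{m'+1}$ is halting. Put $r=m'+3$, and define $u$, $U$ and $L'$ by (4) and (5). The digits $\langle\alpha_i,\alpha_{i-m},\alpha_{i-m'}\rangle$ for $1\le i\le r$ form a data string $v$.

Since $B$ is odd, $\log_2B$ is irrational. By Fact C, there are $k>r$ and a power $\theta$ of $\frac12$ such that, for $L=(B-1)B^{k-1}$ and $\varepsilon=L'-\theta L$,

$$0\le\varepsilon\le\frac1{3b}\qquad\text{and}\qquad\theta\le\frac1{3b}.$$

Let the first loop guess $\alpha_1\cdots\alpha_k$, producing $Q(L,p)$. In Lemma 6 we then have $w_1\cdots w_r=v$, and $w_{r+1}$ is a data digit. So the fractional part of $P$ is less than $(w_{r+1}+1)/B\le1-1/b$. Now

$$\theta(2L-1-p)=2L'-P-\eta,\qquad\text{where }\eta=\varepsilon(2-p/L)+\theta\in(0,1/b].$$

The floor of this number is $2L'-\lfloor P\rfloor-1$. Hence (3) holds with $p'=\lfloor P\rfloor=\mathrm{val}(v)-U$. We have $p'>0$ because $v_1>u_1$, and $p'\le P<L'$. By Lemmas 4 and 5, the program accepts. ∎

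### 4.2 Undecidable Reachability with Any Cycle

**Theorem 7.** *For every cyclic topology, reachability is undecidable for flat CTA over that topology. This holds without global clocks, and with at most one clock and three loops per automaton.*

*Proof.* Let $A$ be the automaton of Theorem 1, and choose a simple cycle in the underlying multigraph. Each automaton outside the cycle consists of one final location. If the cycle is a self-loop, place $A$ on it. Otherwise single out one channel $c$ of the cycle. The other channels of the cycle form a path, with arbitrary orientations.

Each automaton on the cycle is a copy of $A$ with its own clock $x$. Every transition $e$ is replaced by the following sequence:

1. a $\mathsf{nop}$ with the guard and reset of $e$;
2. a read of the letter $e$, with age 0, from each incoming channel of the path;
3. a write of the letter $e$ to each outgoing channel of the path;
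4. the operation of $e$ on $c$, if this automaton is at the appropriate end of $c$.

Steps 2–4 have guard $x=0$, or $x=2$ if $e$ implements a test. The sequence therefore happens at a single instant. Subdividing transitions preserves flatness and the number of loops.

An accepting run of $A$ is simulated one transition at a time, treating the copies in a topological order of the path.

Conversely, in an accepting run of the CTA, neighbours on the path simulate the same transitions at the same times. So all copies follow one timed path of $A$. This path has equally many reads and writes. Its $j$-th read happens three time units after its $j$-th write, and hence later on the path. It is therefore an accepting run of $A$. ∎

## 5 Acyclic Flat CTA

Fix an acyclic flat CTA with $n$ automata, each having at most $N\ge1$ transitions.

A *matched tuple* consists of one path in each automaton, from its initial location to a final one, such that on each channel the same word is written and read. Its *events* are the occurrences of transitions. The $j$-th write and the $j$-th read on a channel form a *message*.

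A *rendezvous word* of the tuple is a word whose projection on each automaton is the chosen path. Its letters are $\mathsf{nop}$ transitions, and pairs consisting of a write and a read of the same letter on the same channel. The rendezvous words of all matched tuples are recognised by a finite product automaton.

A word is *$(k,p)$-periodic* if it is a concatenation of at most $k$ factors, each of which is a prefix of some $z^\omega$ with $|z|\le p$. The following lemma is proved in Appendix B.

**Lemma 8.** *Every matched tuple has a $(10^nN,(2N)^n)$-periodic rendezvous word.*

Suppose the events are labelled with numbers that never decrease along a path, or from the write of a message to its read. To *sort* by these labels, take a rendezvous word, replace each pair by its write followed by its read, and sort stably. The result respects each path and places every write before its read.

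### 5.1 Decidable Reachability with no Global Clocks

**Theorem 9.** *Reachability for acyclic flat CTA without global clocks is in NEXPTIME. It is NP-complete for every fixed number of automata.*

*Proof.* An accepting run exists iff the events of some matched tuple can be given times that are nondecreasing along each path and satisfy all guards and age constraints. Indeed, given such times, sorting by time produces a run. Guards are unaffected by the interleaving, because all clocks are local.

Introduce integer variables for the location of each $A_i$, the time $\tau_i$ of its latest event, and the time $\rho_x$ of the latest reset of each clock $x$. A transition of $A_i$ checks and updates the location, and imposes:

- $\tau_i'\ge\tau_i$;
- $\tau_i'-\rho_x\in I$ for each conjunct $x\in I$ of its guard;
- $\rho_x'=\tau_i'$ for each clock $x$ that it resets.

A pair with writer $A_i$, reader $A_j$ and age interval $I$ imposes the constraints of both transitions, together with $\tau_j'-\tau_i'\in I$. All other variables are unchanged.

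Guess an expression $z_1^*z_1'\cdots z_k^*z_k'$ within the bounds of Lemma 8, where each $z_j'$ is a prefix of $z_j$. Label its letters by the constraints above. Add an initialisation of the variables and a final check of the locations. This gives a machine to which Fact A applies. It has a run for some guess iff the CTA has an accepting run. Its size is exponential in general, and polynomial for fixed $n$.

NP-hardness follows from subset sum, as in [1]. For each item $a$, a loop-free automaton chooses between the guards $x=0$ and $x=a$, and resets $x$. At the end it checks that $x=0$ and that a second clock, never reset, equals the target. ∎

### 5.2 Decidable Reachability with Global Clocks

**Theorem 10.** *Reachability for acyclic flat CTA with global clocks is decidable. It is Ackermann-complete when the topology is part of the input.*

**The Idea.** With global clocks, the automata cannot be simulated at arbitrarily distant times. We therefore use rendezvous only for messages whose age is bounded by their read. This keeps all automata within a bounded window of time. The other messages are stored in the counters of a VASS. They must be exhausted before the next rendezvous on their channel, and flatness bounds the number of zero tests that this requires.

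**Stages.** Let $X$ be the set of all clocks, and let $K$ be the largest constant in the CTA. We identify clock values above $K$. Divide each time unit into $S=2|X|+1$ *stages*, so that stage $t$ belongs to time $\lfloor t/S\rfloor$.

A *script* is a finite sequence of entries $(\nu_t,e_t)$, where $\nu_t$ is a clock valuation and $e_t$ is a transition or $\bot$. We require $\nu_0=\mathbf0$. The valuation $\nu_{t+1}$ is obtained from $\nu_t$ by applying the resets of $e_t$, if any, and then adding 1 if $S$ divides $t+1$.

A *staging* of a matched tuple consists of a script and a stage $\mathrm{st}(e)$ for every event. Stages are nondecreasing along each path and satisfy the following conditions.

- **(a)** The guard of $e$ holds in $\nu_{\mathrm{st}(e)}$.
- **(b)** If $e_t\ne\bot$, stage $t$ has exactly one event, which is an occurrence of $e_t$. If $e_t=\bot$, the events of stage $t$ reset only clocks that are 0 in $\nu_t$.
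- **(c)** For each message with write $e$, read $f$ and age interval $I$, we have $\mathrm{st}(e)\le\mathrm{st}(f)$ and $\lfloor\mathrm{st}(f)/S\rfloor-\lfloor\mathrm{st}(e)/S\rfloor\in I$.

**Lemma 11.** *An accepting run exists iff some matched tuple has a staging.*

*Proof.* Within one time unit of a run, at most $|X|$ events change the valuation, since each of them sets a nonzero clock to zero. Give each such event its own stage, and give one stage to each stretch before, between and after them. Pad with empty stages. This defines a staging.

Conversely, sort a staged tuple by stage and insert the time steps. By (b), every event of stage $t$ is executed under the valuation $\nu_t$. By (a) and (c), the result is a run. ∎

Call a message *tight* if the interval of its read is bounded, and *loose* otherwise. Put $W=S(K+1)$ and $D=nW$. The stages of the two events of a tight message differ by at most $W$.

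**Lemma 12.** *The events of a staged tuple can be listed in consecutive rounds $0,1,2,\dots$ so that:*

- *every path is respected, and every write precedes its read;*
- *the two events of each tight message are adjacent and in the same round;*
- *every event of round $t$ has its stage in $[t-D,t]$.*

*Proof.* Let $\preceq$ be the least preorder that contains the order of each path, places each write below its read, and places each tight read below its write. Position in a rendezvous word is monotone for $\preceq$. So, on the events of one automaton, $\preceq$ is the order of its path.

Suppose $e\preceq f$, and take a chain of generating relations from $e$ to $f$ with as few channel crossings as possible. It never returns to an automaton that it has left, since such a detour could be replaced by the path of that automaton. It therefore has fewer than $n$ crossings. Each lowers the stage by at most $W$, so $\mathrm{st}(e)\le\mathrm{st}(f)+D$.

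Assign $f$ to round $\sigma(f)=\max\{\mathrm{st}(e):e\preceq f\}$. Then $\sigma$ is monotone for $\preceq$, and $\sigma(f)-D\le\mathrm{st}(f)\le\sigma(f)$. Sort by $\sigma$. The two events of a tight message have equal labels, so they remain adjacent. ∎

**Construction of the VASS.** The VASS guesses a list as in Lemma 12. Put $H=D+W$. In round $t$, its finite control stores:

- the locations of the automata, and $t$ modulo $S(H+1)$;
- the script entries with indices in $[t-D,t]$, and which of their prescribed transitions have been executed;
- the stage of the latest event of each automaton, if it lies in this window.

All stages are stored relative to $t$. A move executes one transition, or a write and a read together, at stages chosen in the window. Reads with bounded intervals are always executed in such pairs, and other reads never are. The control checks that stages are nondecreasing along each path, checks (a) and (b), and checks (c) for pairs.

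Another move advances the round and guesses the next script entry. A prescribed transition must have been executed before its entry leaves the window or the simulation ends.

*Loose messages.* The pairs executed on a channel divide its other operations into *batches*. A batch is *long* if it has more than $N$ reads.

Each channel has at most $N$ long batches. Indeed, during a long batch the reader repeats a transition, so it traverses an entire loop. This loop contains no read from the channel with a bounded interval, and it cannot be entered again once left. Hence it serves no other batch of that channel.

For a loose message, condition (c) is preserved when the stage of the write is lowered. For a read in round $t$, the condition holds automatically if that stage is at most $t-H$, because the age then exceeds $K$.

The VASS guesses whether each batch is long. For a short batch, it stores the stages of the pending messages in its control, identifying all stages up to $t-H$. It checks (c) at each read, and checks that nothing is pending when the batch ends.

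Each long batch receives fresh counters $y_0,\dots,y_H$. In round $t$, a unit in $y_j$ has as its *stamp* the unique $s\in[t-H,t]$ with $s\equiv j\pmod{H+1}$. The counters are used as follows.

1. A write at stage $s$ adds a unit with stamp $s$.
2. At any moment, a unit with stamp $t-H$ may be moved to stamp $t-H+1$.
3. A read removes a unit whose stamp satisfies (c) in place of the stage of the write. This stamp must be at least the one used by the previous read of the batch. The control remembers that previous stamp for as long as it is at least $t-H$.

After the batch ends, its counters are never used again.

*Message letters.* Further counters record how often each transition is executed. When the simulation ends in final locations, the VASS runs the product automaton for rendezvous words and decrements these counters accordingly. It accepts if the product automaton accepts and all counters are zero.

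**Correctness.** Suppose that a staging exists, and follow the list of Lemma 12. At the end of each round $t$, apply rule 2 to all units with stamp $t-H$. A message of a long batch, written at stage $s$ and pending in round $t$, then has stamp $\max(s,t-H)$. Let every read remove the unit of its own message. The stamps removed are nondecreasing and satisfy (c). Finally, Lemma 8 supplies a rendezvous word. So the VASS accepts.

Conversely, suppose that the VASS accepts. In a flat automaton, a path from the initial location is determined by how often it uses each transition. The simulated paths are therefore the projections of the final rendezvous word, and they form a matched tuple. Each batch has equally many reads and writes, so the simulated pairs are messages of this tuple.

It remains to verify (c) in long batches. Stamps never decrease: a unit left with stamp $t-H$ at the end of round $t$ acquires stamp $t+1$. Suppose the $j$-th read of a batch uses stamp $s$. The first $j$ reads removed $j$ distinct units, each with a stamp at most $s$. So at least $j$ writes of the batch have stages at most $s$. Since the stages of the writes are nondecreasing, the $j$-th write is among them. Hence (c) holds for the $j$-th message, and we have a staging.

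**Complexity: Upper and Lower Bounds.** The VASS can be constructed in elementary time. Lemma 11 and Fact B give the upper bound.

For the lower bound, take a VASS with source state $q_0$ and target state $q_f$, in which each transition performs one increment or one decrement. Use global clocks $z$ and $g$, where $z$ is never reset. Use also a *signal clock* $x_q$ for each state $q$, a signal clock $x_o$ for each counter operation $o$, and a signal clock $x_{\rm ack}$.

To *raise* a signal $x$ is to reset $x$ and $g$. To *await* it is to require $z\ge2\wedge g=1\wedge x=1$. The CTA has the following automata.

- A starter has one transition, which requires $z=2$ and raises $x_{q_0}$.
- Each VASS transition $(p,o,q)$ gives a loop of two transitions. The first awaits $x_p$ and raises $x_o$. The second awaits $x_{\rm ack}$ and raises $x_q$.
- Each counter gives a writer and a reader, joined by a one-letter channel. Each is a loop of one transition. The writer awaits the increment signal, writes, and raises $x_{\rm ack}$. The reader awaits the decrement signal, reads a message of any age, and raises $x_{\rm ack}$.
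- A finisher has one transition, which awaits $x_{q_f}$ and resets only $g$.

The starter and the finisher accept after their transition. All other automata accept in their initial location. This CTA is flat and acyclic.

Before the starter moves we have $g=z$, so nothing else is enabled. Afterwards, at most one transition fires per time unit, and it must answer the signal raised one unit earlier. The CTA therefore simulates the VASS, with channel lengths as counter values. It has an accepting run iff $(q_f,\mathbf0)$ is reachable from $(q_0,\mathbf0)$. This proves Theorem 10. ∎

## 6 Discussion

Theorems 7 and 10 classify all topologies for flat CTA in discrete time. Theorem 1 also rules out a timed analogue of the exact acceleration of [2]. No symbolic representation that includes the initial configuration can be effectively closed under steps and loop iteration while admitting a decidable test for accepting configurations. We end with three remarks.

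1. **Dense time.** Theorems 1 and 7 also hold in dense time. All their constraints are closed and have integer bounds, so rounding all event times down turns a dense run into a discrete one. We have proved the upper bounds only for discrete time.

2. **Bursts.** The undecidability proof performs unboundedly many operations within one time unit, as the semantics of [1] permits. It does not apply when every turn of a loop must take time.

3. **Two loops.** We leave open whether two loops suffice in Theorem 1. They already express Erdős's conjecture [9] that every power of two above $2^8$ has a ternary digit 2. Writing $j$ for $[j,j]$, consider the program
$$\mathsf{split}(3,0,0,0)^*;\ \mathsf{merge}(3,0,0);\ \mathsf{merge}(0,[0,3],[0,3])^*.$$
Start it on $2\cdot4^5$ cells with all tokens at the head, and let $w_{\rm out}=(0,3)$. The middle instruction is enabled only after complete rounds, when there are $2\cdot4^k$ cells for some $k\ge5$. Number these cells upwards from $-3\cdot4^k$. As in the proof of Lemma 5, the tokens then visit the cells $-4^k,\lfloor-4^k/3\rfloor,\dots$, and must avoid multiples of 3. This says that $4^k-1$, and equivalently $4^k$, has no ternary digit 2. Odd powers of two end in the digit 2, so the program accepts iff the conjecture is false.

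## Appendix

### A Proofs for Theorem 1

**Proof of Lemma 3.** A split never brings tokens from different cells together. So the test can succeed only if the pair has never been separated. In that case the pair has always moved to the first of the $B$ new cells.

A *round* splits every cell present at its start. The pair is at the head exactly after a whole number of rounds. A round that keeps the pair together transforms $Q(L,p)$ into $Q(BL,Bp+\kappa\alpha)$, where $\alpha\in\Gamma\cup\{0\}$ is arbitrary. After $k-1$ rounds we obtain (2). ∎

The next two proofs use the following observation. As long as merges do not unite the pair with the single token, the two are moved to the tail alternately. If the pair is ahead both at the start and at the end, they have therefore undergone the same number of merges.

**Proof of Lemma 4.** Number the cells $2L-1,2L-2,\dots,L$ from the head, and continue downwards for new cells. Each merge replaces cells $2j+1$ and $2j$ by cell $j$. When $L'$ cells remain, they are numbered $2L'-1,\dots,L'$. A token that started in cell $y$ is then in the unique cell of the form $\lfloor y/2^i\rfloor$ in this range.

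Thus the pair is at the head iff $\lfloor\theta(2L-1)\rfloor=2L'-1$ for some $\theta=2^{-i}$. This is equivalent to

$$(2L'-1)2^i<2L\le2L'\cdot2^i,$$

which is the first condition of (3). It implies $L'\le L$.

If the result is $Q(L',p')$, the single token has also undergone $i$ merges, starting from cell $2L-1-p$. This gives the second condition. Conversely, if (3) holds and $0<p'<L'$, then cell $\lfloor\theta(2L-1-p)\rfloor$ lies in the final range, at position $p'$.

Finally, $p'=\lfloor\theta(2L-1)\rfloor-\lfloor\theta(2L-1-p)\rfloor$, which differs from $\theta p$ by less than 1. ∎

**Proof of Lemma 5.** Consider an execution ending in $w_{\rm out}$. Number all its cells consecutively in queue order, in agreement with the numbering of $w_{\rm out}$. By backward induction, before each merge the queue consists of cells $Bj,\dots,j-1$ for some $j<-B^2$. The merge replaces cells $Bj,\dots,Bj+B-1$ by cell $j$.

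The block $\mathsf{Check}$ has $B^2$ merges, and the execution ends with $j=-B^2$. So $j\equiv e\pmod{B^2}$ at the merge with index $e$. This has two consequences.

- A removed cell $y$ is checked against $J_{y\bmod B^3}$.
- The initial head $U$ is a multiple of $B^3$, and $L'=(B-1)|U|/B$.

A merge moves a token from cell $y$ to cell $\lfloor y/B\rfloor$, and

$$\lfloor\mathrm{val}(d_1\cdots d_i)/B\rfloor=\mathrm{val}(d_1\cdots d_{i-1}).$$

The pair is ahead in $w_{\rm out}$, because ruler digits are smaller than data digits. So the pair and the single token have undergone the same number of merges, say $r-3$. Their initial cells are therefore $U=\mathrm{val}(u)$ and $U+p'=\mathrm{val}(v)$, for strings $u$ and $v$ of length $r$ beginning with $u^0$ and $v^0$.

The checks on the cells that they visit say exactly that the triples ending at positions $4,\dots,r$ are legal. Since $B^3$ divides $U$, the ruler $u$ ends in $000$. This proves one direction.

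Conversely, given $u$ and $v$, number the cells of $Q(L',p')$ upwards from $U$. By (5), they are $Bj,\dots,j-1$ with $j=U/B$, which is a negative multiple of $B^2$. A whole number of iterations of $\mathsf{Check}$ brings $j$ to $-B^2$. Empty cells pass every check, and occupied cells pass by legality. The pair and the single token end in cells $\mathrm{val}(u^0)$ and $\mathrm{val}(v^0)$, as required. ∎

### B Proof of Lemma 8

A path of a flat automaton is $(N,N)$-periodic. It suffices to take one factor for each visit to a loop, and one for each transition outside the loops.

Since the topology is a forest, we can order the automata so that each shares at most one channel with the earlier ones. We add the paths in this order. Operations on channels shared with automata not yet added remain single letters.

Let $u$ be the word built so far, and let $v$ be the next path. Suppose they are $(k,p)$-periodic and $(k',p')$-periodic, respectively. Write

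$$u=u_0s_1u_1\cdots s_ru_r,\qquad v=v_0t_1v_1\cdots t_rv_r,$$

where the $s_j$ and $t_j$ are the operations on the shared channel. If there is no shared channel, take $r=0$. The new word is the concatenation of the *blocks* $u_0v_0$ and $(s_j,t_j)u_jv_j$ for $1\le j\le r$. It has the required projections.

Call block $j$ *regular* if $0<j<r$, the word $s_ju_js_{j+1}$ lies within one factor of $u$, and the word $t_jv_jt_{j+1}$ lies within one factor of $v$. At most $k+k'$ blocks are not regular. Cut each of these into its at most three parts, and cut further at the old factor boundaries. This produces at most $4(k+k')$ factors, each with period at most $\max(p,p')$.

There are fewer than $k+k'$ maximal sequences of regular blocks. Each comes from a single factor of $u$ and a single factor of $v$. Suppose the periods of these factors contain $g$ and $g'$ operations on the shared channel. Then the sequence repeats after $gg'$ blocks, whose total length is at most $pg'+p'g\le2pp'$.

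The new word is therefore $(5(k+k'),2pp')$-periodic. Since $k'=p'=N$ at every step, the stated bounds follow by induction. ∎
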